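# The Cost of a Prior in Greedy Block Coordinate Descent for DOA Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The greedy block coordinate descent (GBCD) algorithm of Wei, Yuan, and Ling brings prior knowledge into $\ell_{2,1}$-norm minimization by weighting its block selection rule. This paper determines how much such weights can slow the algorithm down, in terms of the ratio $\kappa$ of the largest weight to the smallest. On any fixed problem, $O(\kappa^2)$ iterations halve the greatest descent distance. We construct one problem, on a nonuniform array of five sensors, for which suitable weights force order $\kappa^2$ iterations. If the weights vary with the iteration number $k$, the iterates converge whenever the ratio is $o(\sqrt k)$, whereas on our example a ratio of order $\sqrt k$ makes them oscillate forever. MUSIC weights are much cheaper. For $R\ge2$ sources, a uniform linear array with more than $R$ sensors, a fixed grid of distinct frequencies, and a fixed relative accuracy, $O((\ln\kappa)^{R-1})$ iterations suffice as $\kappa\to\infty$. On every sufficiently fine grid, suitably placed uncorrelated sources attain this exponent when the regularization parameter and the tolerance are small.**

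***Index Terms*—Block coordinate descent, DOA estimation, Gauss-Southwell rule, lower bounds, MUSIC prior.**

## I. Introduction

Direction of arrival (DOA) estimation can be posed as the recovery of jointly sparse vectors, and $\ell_{2,1}$-norm minimization is a standard way to carry it out [2]. Wei, Yuan, and Ling [1] solve this program with the GBCD algorithm, which updates the row with the greatest descent distance. Their refinement GBCD+ multiplies the distances by weights taken from MUSIC [3] before comparing them.

To justify the refinement, [1] shows that weights with ratio $\kappa$ satisfy the Gauss-Southwell-r rule of [4] with parameter $\nu=1/(\kappa\sqrt M)$, where $M$ is the number of grid points. However, an informative prior has a large $\kappa$, so this guarantee weakens as the prior improves. We ask how much of the loss is real.

Later analyses of GBCD, such as [5], concern support recovery. Rate bounds for inexact greedy selection lose the square of the inexactness factor [6], [7], which here is $\kappa^2$. Factors that vary with the iteration are studied for unpenalized greedy approximation in [8]. On the other hand, without the penalty each update projects the residual onto one of $M$ subspaces. Güntürk and Thao [9] show that, in any order of such projections, the number of steps longer than $\tau$ is at most a power of $\ln(1/\tau)$, with an exponent governed by the number of subspaces. Hence weights cost only a power of $\ln\kappa$ on every fixed unpenalized problem. We are not aware of a result that decides between these two behaviors for $\ell_{2,1}$-norm minimization.

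This paper makes three contributions. First, we give a fixed problem on which the time to halve the descent distance is of order exactly $\kappa^2$. Second, we show that $\sqrt k$ is, up to a problem-dependent constant, the fastest growth of the weight ratio that guarantees convergence of the iterates. Coordinate descent is known to oscillate on specially built smooth convex functions [10]; here it does so on a complex LASSO with six unknowns. Third, for MUSIC weights on a fixed, sufficiently fine grid of a uniform linear array (ULA), we find that the worst-case cost is of order $(\ln\kappa)^{R-1}$. The exponent thus depends on the number of sources and not on $M$. The upper bound combines the counting scheme of [9] with an extension of Meany's determinant inequality [11] to penalized problems.

Section II sets up the problem. Section III treats arbitrary weights, Section IV treats the MUSIC prior, and Section V concludes. The longer proofs are in the appendices.

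Throughout, $j=\sqrt{-1}$, and $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian inner product. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $(\cdot)^\dagger$ the Moore-Penrose inverse. The $i$-th row of $\mathbf S$ is $\mathbf s^i$, the $i$-th column of $\mathbf B$ is $\mathbf b_i$, and $\mathbf B_r=[\mathbf b_1,\dots,\mathbf b_r]$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

## II. Problem Formulation

A linear array with sensors at $p_1,\dots,p_N$ half-wavelengths has the steering vector $\mathbf a(\omega)=N^{-1/2}[e^{-jp_1\omega},\dots,e^{-jp_N\omega}]^T$, where $\omega=\pi\cos\theta$ is the spatial frequency of the direction $\theta$. A ULA has $p_n=n-1$. A grid $\omega_1,\dots,\omega_M$ gives the basis matrix $\mathbf B$ with $\mathbf b_i=\mathbf a(\omega_i)$. Statements that mention no array hold for every $\mathbf B$ with unit columns. This normalization only rescales the problem of [1].

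Given data $\mathbf X\ne\mathbf 0$ and $\lambda>0$, the problem is

$$\min_{\mathbf S}\ F(\mathbf S)=\tfrac12\|\mathbf X-\mathbf B\mathbf S\|^2+\lambda\sum_{i=1}^M\|\mathbf s^i\|, \tag{1}$$

with optimal value $F_*$. Let $\mathrm{soft}(\mathbf p)=\max(0,1-\lambda/\|\mathbf p\|)\,\mathbf p$, which is a nonexpansive map. Define

$$\mathbf g^i(\mathbf S)=\mathbf b_i^H(\mathbf X-\mathbf B\mathbf S),\qquad \mathbf d^i(\mathbf S)=\mathrm{soft}(\mathbf s^i+\mathbf g^i)-\mathbf s^i .$$

The descent distance of block $i$ is $d_i=\|\mathbf d^i\|$. The greatest descent distance $D(\mathbf S)=\max_i d_i$ vanishes exactly at the minimizers. To *update* block $i$ is to add $\mathbf d^i$ to $\mathbf s^i$.

GBCD+ starts from $\mathbf S(0)=\mathbf 0$ and, at iteration $k=0,1,\dots$, updates a block

$$i_k\in\arg\max_i\ w_i\,d_i(\mathbf S(k)),\qquad w_i>0. \tag{2}$$

All our results hold for every way of breaking ties. We write $\kappa=\max_iw_i/\min_iw_i$, and $\kappa_k$ when the weights depend on $k$. With $D_k=D(\mathbf S(k))$, the step length $\ell_k$ satisfies $\ell_k\ge D_k/\kappa$.

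We use two measures of speed. The *halving time* $T$ is the least integer such that, for every $k$, some $0\le t\le T$ has $D_{k+t}\le D_k/2$. For $0<\delta<1$, the *iteration count* $K(\delta)$ is the first $k$ with $D_k\le\delta\|\mathbf X\|$. Since $D_0\le\|\mathbf X\|$,

$$K(\delta)\le T\lceil\log_2(1/\delta)\rceil. \tag{3}$$

Four standard facts will be needed. First,

$$\mathbf g^i-\mathbf d^i\ \text{ is a subgradient of }\lambda\|\cdot\|\text{ at }\mathbf s^i+\mathbf d^i. \tag{4}$$

An update therefore minimizes $F$ over its block and lowers $F$ by at least $d_i^2/2$. In any sequence of updates from $\mathbf S$, the squared step lengths sum to at most $2(F(\mathbf S)-F_*)$.

Second, let $\mathbf Y$ differ from $\mathbf S$ only on a set $\mathcal J$ of blocks. Adding the subgradient inequalities from (4) to the gradient inequality of the quadratic term at $\mathbf S$ gives

$$F(\mathbf S)-F(\mathbf Y)\le\sum_{i\in\mathcal J}d_i(\mathbf S)\,\big(2\lambda+\|\mathbf y^i-\mathbf s^i\|\big). \tag{5}$$

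Third, for a minimizer $\mathbf S_*$, put $\phi_i(\mathbf s)=\lambda\|\mathbf s\|-\langle\mathbf g^i(\mathbf S_*),\mathbf s\rangle$. Then $\phi_i\ge0$, $\phi_i(\mathbf s_*^i)=0$, and

$$F(\mathbf S)-F_*=\tfrac12\|\mathbf B(\mathbf S-\mathbf S_*)\|^2+\sum_i\phi_i(\mathbf s^i). \tag{6}$$

Fourth, we use Tseng's error bound for the group LASSO [12] (see also [13]). There is a constant $\Gamma\ge1$, depending only on $(\mathbf B,\mathbf X,\lambda)$, such that every $\mathbf S$ with $F(\mathbf S)\le F(\mathbf 0)$ admits a minimizer $\mathbf S_*$ with

$$\sum_i\|\mathbf s^i-\mathbf s_*^i\|\le\Gamma D(\mathbf S). \tag{7}$$

The usual restriction to small $D(\mathbf S)$ can be dropped because the level set is compact. We put $A=21M\Gamma^2$.

## III. Arbitrary Weights

This section first draws upper bounds from the error bound. Its main result is an example showing that they cannot be improved.

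### A. Upper Bounds

*Lemma 1:* Let $F(\mathbf S)\le F(\mathbf 0)$, and apply any sequence of updates to $\mathbf S$.

(a) The squared step lengths sum to at most $A\,D(\mathbf S)^2$.

(b) At any time, minimizing $F$ over the blocks already updated lowers it by at most $2\Gamma^2D(\mathbf S)^2$.

*Proof:* See Appendix A. ■

*Theorem 1:* (a) Fixed weights give $T\le4A\kappa^2$.

(b) If $\kappa_k^2\le k/(2A)$ for all large $k$, then $\mathbf S(k)$ converges to a minimizer of (1).

*Proof:* (a) While $D$ stays above $D_k/2$, every step is longer than $D_k/(2\kappa)$. Lemma 1(a) allows at most $4A\kappa^2$ such steps.

(b) Let $E_k=\sum_{m\ge k}\ell_m^2$. Lemma 1(a) gives $E_k\le A\kappa_k^2\ell_k^2$. Hence $E_{k+1}\le(1-2/k)E_k$ for large $k$, and $E_k=O(k^{-2})$. By the Cauchy-Schwarz inequality, the steps with $2^n\le k<2^{n+1}$ have total length $O(2^{-n/2})$, so the iterates converge. The limit is optimal because $D_k\le\kappa_k\ell_k=O(k^{-1/2})$. ■

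### B. A Five-Sensor Example

Take the sensor positions and the grid

$$(p_n)=(0,4,8,9,3),\qquad(\omega_i)=\Big(0,\ \pi,\ \frac\pi2,\ -\frac\pi2,\ \frac{2\pi}3,\ -\frac{5\pi}6\Big).$$

With $\zeta=e^{-2\pi j/3}$, the vectors

$$\mathbf e_0=\tfrac1{\sqrt3}[1,1,1,0,0]^T,\qquad\mathbf e_1=\tfrac1{\sqrt2}[0,0,0,1,1]^T,$$
$$\mathbf e_2=\tfrac1{\sqrt2}[0,0,0,-j,j]^T,\qquad\mathbf e_3=\tfrac1{\sqrt3}[1,\zeta,\zeta^2,0,0]^T$$

are orthonormal. With $\rho=3/5$, the six steering vectors are

$$\mathbf b_{1,2}=\sqrt\rho\,\mathbf e_0\pm\sqrt{1-\rho}\,\mathbf e_1,\qquad\mathbf b_{3,4}=\sqrt\rho\,\mathbf e_0\pm\sqrt{1-\rho}\,\mathbf e_2,$$
$$\mathbf b_{4+m}=\sqrt\rho\,\mathbf e_3+\sqrt{1-\rho}\,\mathbf e_m,\quad m=1,2.$$

The data consist of the single snapshot

$$\mathbf X=\mathbf B\mathbf S_*+\frac\lambda{\sqrt\rho}(\mathbf e_0+j\mathbf e_3),\qquad\mathbf S_*=\big[\tfrac12,\tfrac12,\tfrac12,\tfrac12,j,j\big]^T. \tag{8}$$

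The weights are $(\kappa,\kappa,\kappa,\kappa,1,1)$.

*Theorem 2:* Fix any sufficiently large $\lambda$ in (8). There are constants $c,C>0$ with the following properties.

(a) For every fixed $\kappa\ge C$, we have $T\ge c\kappa^2$, and

$$F(\mathbf S(k))-F_*\ge\frac c{k+1}\qquad\text{for all }k\le c\kappa^2.$$

(b) If $\kappa_k=C\sqrt{k+1}$, then $F(\mathbf S(k))\to F_*$, but $\mathbf S(k)$ does not converge.

*Proof:* See Appendix B. ■

The mechanism is as follows. Since $\mathbf b_1+\mathbf b_2=\mathbf b_3+\mathbf b_4$, the minimizers form a segment. An error of size $a$ in the two lightly weighted blocks tilts this segment by an amount of order $a^2$. As long as $\kappa a^2\gg a$, the rule (2) follows the tilt to the end of the segment before it attends to the error. The next update of a light block shrinks the error by a constant factor and reverses the tilt.

*Remark 1:* The problem does not depend on $\kappa$. By Theorem 1(a) and (5), unweighted GBCD solves it at a linear rate.

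*Remark 2:* Lemma 2 of [1] asserts that coercivity and the modified Armijo rule imply convergence of the iterates. Its proof infers the Cauchy property from vanishing step lengths. Every block update satisfies that rule, so Theorem 2(b) refutes the lemma even for the objective (1). The convergence of GBCD and GBCD+ claimed in [1] remains true, by Theorem 1(b).

## IV. Weighting With the MUSIC Prior

In the example, the heavily weighted columns are linearly dependent. We now show that the cost is polylogarithmic when they are independent, and that MUSIC on a ULA always falls into this case.

### A. A Polylogarithmic Bound

A *run* is a finite sequence of consecutive updates. If a run updates exactly the blocks in $\mathcal J$, let $F_{\mathcal J}$ be the minimum of $F$ over these blocks with the others held fixed. Let $\gamma_{\mathcal J}$ be the Gram determinant of $\{\mathbf b_i:i\in\mathcal J\}$.

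*Lemma 2:* If $\gamma_{\mathcal J}>0$, the run multiplies $F-F_{\mathcal J}$ by at most $1-\gamma_{\mathcal J}$, whatever the order and number of its updates.

*Lemma 3:* Suppose that a run updates at most $r\ge1$ distinct blocks, that $\gamma_{\mathcal J}\ge\gamma>0$, and that all its steps have length at least $\tau>0$. If initially $F-F_{\mathcal J}\le H^2\tau^2/2$ with $H\ge1$, then its number $n$ of updates satisfies

$$n+1\le2\big(2+2\gamma^{-1}\ln H\big)^{r-1}.$$

*Proof of Lemmas 2 and 3:* See Appendix C. ■

Without the penalty and with one update per block, Lemma 2 is Meany's inequality [11].

*Theorem 3:* Let $w_1\ge\dots\ge w_M$ be fixed and $1\le R<M$. Suppose that $\gamma=\det(\mathbf B_R^H\mathbf B_R)>0$, and put $\bar\kappa=w_{R+1}/w_M$. Then

$$K(\delta)\le2\big(1+\bar\kappa^2\delta^{-2}\big)\big(2+2\gamma^{-1}\ln(\kappa/\delta)\big)^{R-1},$$
$$T\le2\big(1+R+4A\bar\kappa^2\big)\big(2+2\gamma^{-1}\ln(4\Gamma\kappa)\big)^{R-1}.$$

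*Proof:* Before iteration $K(\delta)$, every step is longer than $\tau=\delta\|\mathbf X\|/\kappa$. Steps on blocks $i>R$ are longer than $\delta\|\mathbf X\|/\bar\kappa$, so there are at most $\bar\kappa^2\delta^{-2}$ of them. They separate runs on the first $R$ blocks, to which Lemma 3 applies with $H=\kappa/\delta$.

Next, consider the iterations from $k$ until $D$ first drops to $D_k/2$ or below. Every step is longer than $\tau=D_k/(2\kappa)$. By Lemma 1(a), at most $4A\bar\kappa^2$ steps are on blocks $i>R$. Cut the sequence at these steps and at the first update, from iteration $k$ on, of each block $i\le R$. By Lemma 1(b), Lemma 3 applies to the remaining runs with $H=4\Gamma\kappa$. ■

The *MUSIC weights* of an $R$-dimensional subspace $\mathcal U$ are $w_i=1/\mathrm{dist}(\mathbf b_i,\mathcal U)$, which we assume finite. In [1], $\mathcal U$ is the estimated signal subspace. That paper also proposes R-GBCD+, which stops once $R$ supports are found. Accordingly, let $K_R$ be the number of iterations until $R$ distinct blocks have been changed.

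*Corollary 1:* Consider a ULA whose grid frequencies are distinct modulo $2\pi$, and let $2\le R<\min(N,M)$. There is a constant $C$, depending only on $\mathbf B$ and $R$, such that for all $\mathbf X$, $\lambda$, $\delta$, and MUSIC weights,

$$K(\delta)\le C\delta^{-2}\big(1+\ln(\kappa/\delta)\big)^{R-1},\qquad T\le C\Gamma^2\big(1+\ln(\Gamma\kappa)\big)^{R-1},$$
$$\min\{K_R,K(\delta)\}\le C\big(1+\ln(\kappa/\delta)\big)^{R-2}.$$

*Proof:* Any $R+1$ columns form a Vandermonde matrix of full rank. Let $\varsigma>0$ be the least singular value among these submatrices. Some combination of the $R+1$ heaviest columns, with a unit coefficient vector, is orthogonal to $\mathcal U$. Its norm is at least $\varsigma$ and at most $\sqrt{R+1}/w_{R+1}$. Since $w_M\ge1$, we get $\bar\kappa\le\sqrt{R+1}/\varsigma$.

Every Gram determinant of at most $R$ columns is at least $\varsigma^{2R}$, so Theorem 3 gives the first two bounds. The first $\min\{K_R,K(\delta)\}-1$ iterations involve at most $R-1$ blocks, so Lemma 3 gives the third. ■

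### B. The Exponents Are Attained

Let $\beta_r$ be the last entry of $\mathbf B_r^\dagger\mathbf b_{r+1}$. We require that the grid can be labeled so that

$$\beta_1,\dots,\beta_{R-1}\ne0,\qquad|\beta_R|>1. \tag{9}$$

For $2\le R<N$, every sufficiently fine ULA grid has this property. Indeed, take $\omega_i=ih$. By Cramer's rule,

$$\beta_r=\frac{\det(\mathbf B_r^H[\mathbf B_{r-1},\mathbf b_{r+1}])}{\det(\mathbf B_r^H\mathbf B_r)}.$$

Replace the columns of each factor by their divided differences. These tend to the independent vectors $\mathbf a^{(i)}(0)/i!$, $0\le i<r$, as $h\to0$. Hence $\beta_r\to\prod_{i=1}^{r-1}(r+1-i)/(r-i)=r$. Thus (9) holds for some $h>0$, and by continuity for all nearby frequencies.

We place the sources slightly off the grid. For a large number $\Omega$, let

$$\mathbf X_\Omega=\big[\mathbf a(\omega_1+\Omega^{-R}),\ \mathbf a(\omega_2+\Omega^{-(R-1)}),\ \dots,\ \mathbf a(\omega_R+\Omega^{-1})\big].$$

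This is the reduced data matrix of [1] for $R$ noiseless sources with orthonormal waveforms, up to a unitary right factor that does not affect the selections.

*Theorem 4:* In the setting of Corollary 1, assume (9) and fix a sufficiently small $\lambda$. There are $c,\delta>0$ such that, for all large $\Omega$, the data $\mathbf X_\Omega$ and the MUSIC weights of their column space give $\kappa\asymp\Omega^R$ and

$$K(\delta)\ge c(\ln\kappa)^{R-1},\qquad T\ge c(\ln\kappa)^{R-1},\qquad K_R\ge c(\ln\kappa)^{R-2}.$$

The same bounds hold with these weights and the fixed data $\mathbf X=\mathbf B_R$.

*Proof:* See Appendix D. ■

Consequently, none of the three exponents in Corollary 1 can be lowered. By contrast, unweighted GBCD has $K(\delta)\le\delta^{-2}$ for every $\Omega$.

## V. Conclusion

For arbitrary weights, the factor $\kappa^2$ suggested by the Gauss-Southwell-r parameter of [1] is attained by the halving time of a fixed problem. The convergence guarantee extends to weight ratios $o(\sqrt k)$, but not to all ratios of order $\sqrt k$. For MUSIC weights on a fixed, sufficiently fine ULA grid, the worst-case cost is of order $(\ln\kappa)^{R-1}$.

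These are worst-case statements. The constants in Corollary 1 deteriorate as the grid is refined, and Theorem 4 uses off-grid offsets of very different sizes. Whether arbitrary weights can have a polynomial cost on a fixed ULA problem, starting from zero, is left open.

## Appendix A: Proof of Lemma 1

Put $\Delta=\Gamma D(\mathbf S)$. Choose $\mathbf S_*$ as in (7) and let $\Delta_i=\|\mathbf s^i-\mathbf s_*^i\|$, so that $\sum_i\Delta_i\le\Delta$. At the current iterate $\mathbf Y$, define

$$V=\|\mathbf B(\mathbf Y-\mathbf S_*)\|^2+2\sum_{i\text{ already updated}}\phi_i(\mathbf y^i).$$

Initially $V\le\Delta^2$. By (6), a repeated update of a block lowers $V$ by at least its squared length.

The first update of block $i$ does at least as well as setting $\mathbf y^i=\mathbf s_*^i$, so it raises $\sqrt V$ by at most $\Delta_i$. Hence $\sqrt V\le2\Delta$ throughout. Part (b) follows, because $V\ge0$ and $2F-V$ does not depend on the updated blocks.

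The increases of $V$ total at most $\sum_i4\Delta\Delta_i\le4\Delta^2$. The repeated updates therefore have total squared length at most $5\Delta^2$. By nonexpansiveness, the first update of block $i$ has length at most $2\Delta_i+\sqrt V\le4\Delta$. The total is at most $(5+16M)\Delta^2\le21M\Delta^2$, which proves (a). ■

## Appendix B: Proof of Theorem 2

In this appendix, the constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in the iteration and in the weights.

*1) The objective.* Write $\mathbf S=[u_1,\dots,u_4,v_1,v_2]^T$ and

$$y_0=\sum_iu_i-2,\quad\mathbf y=(u_1-u_2,\ u_3-u_4),\quad\boldsymbol\epsilon=(j-v_1,\ j-v_2),\quad\alpha_m=\mathrm{Im}\,\epsilon_m.$$

At $\mathbf S_*$, the correlations $g^i$ are $\lambda,\lambda,\lambda,\lambda,j\lambda,j\lambda$, so $\mathbf S_*$ is optimal. Put $\psi(v)=\lambda(|v|-\mathrm{Im}\,v)$. By (6), the gap $\Phi=F-F_*$ is

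$$\Phi=\tfrac\rho2|y_0|^2+\tfrac{1-\rho}2\|\boldsymbol\epsilon-\mathbf y\|^2+\tfrac\rho2|\epsilon_1+\epsilon_2|^2+\lambda\sum_i(|u_i|-\mathrm{Re}\,u_i)+\psi(v_1)+\psi(v_2).$$

Initially $\Phi=14/5$, so $\Phi<3$ throughout. It follows that all $u_i$ and $v_m$ are $O(1)$; for instance, $\sum_i|u_i|\le2+|y_0|+\Phi/\lambda$.

We have $(\mathrm{Im}\,u)^2\le2|u|(|u|-\mathrm{Re}\,u)$, and similarly for $\mathrm{Re}\,v$. Together with $\|\boldsymbol\epsilon-\mathbf y\|=O(\sqrt\Phi)$, this gives

$$\|\mathrm{Im}\,\mathbf y\|+\|\mathrm{Re}\,\boldsymbol\epsilon\|=O\big(\sqrt{\Phi/\lambda}\big),\qquad\|\mathbf y\|+\|\boldsymbol\epsilon\|\le C_0\sqrt\Phi, \tag{10}$$

where $C_0$ is absolute. The cross term $\langle\boldsymbol\epsilon,\mathbf y\rangle$ is therefore $O(\Phi/\sqrt\lambda)$, and

$$\Phi=\Phi_u+\Phi_v+o(\Phi), \tag{11}$$

where

$$\Phi_u=\tfrac\rho2|y_0|^2+\tfrac{1-\rho}2\|\mathbf y\|^2+\lambda\sum_i(|u_i|-\mathrm{Re}\,u_i),$$
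$$\Phi_v=\tfrac12\|\boldsymbol\epsilon\|^2+\rho\langle\epsilon_1,\epsilon_2\rangle+\psi(v_1)+\psi(v_2).$$

*2) Updates of the light blocks.* Let $\{l,m\}=\{1,2\}$ and suppose $|\alpha_l|\le1$. An update would replace $v_m$ by $\hat v=\mathrm{soft}(p)$, where

$$p=j(\lambda+1)+z,\qquad z=\rho\epsilon_l-(1-\rho)y_m.$$

By (10), $|z|=O(\sqrt\Phi)$ and $\mathrm{Im}\,z=\rho\alpha_l+o(\sqrt\Phi)$. Hence $|p|=\lambda+1+\rho\alpha_l+o(\sqrt\Phi)>\lambda$, and $p/|p|=j+O(\sqrt\Phi/\lambda)$. Since $\psi(\hat v)=\frac\lambda2|\hat v|\,\big|p/|p|-j\big|^2$, we obtain

$$j-\hat v=-j\rho\alpha_l+o(\sqrt\Phi),\qquad\psi(\hat v)=o(\Phi),\qquad d_{4+m}=|\alpha_m+\rho\alpha_l|+o(\sqrt\Phi). \tag{12}$$

*3) The heavy blocks when a light block is selected.* Call iteration $k$ a *tick* if it updates $v_1$ or $v_2$. Call a tick *regular* if $\kappa_k\sqrt\Phi\ge\lambda^2$. All quantities at a tick are evaluated before its update.

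At a regular tick, (2) gives

$$\tau:=\max_{i\le4}d_i\le\sqrt{2\Phi}/\kappa_k=O(\Phi/\lambda^2).$$

Setting every $u_i$ to $1/2$ would change the gap to exactly $\Phi_v$. Thus (5) yields $\Phi-\Phi_v\le O(\lambda\tau)=o(\Phi)$, and (11) yields $\Phi_u=o(\Phi)$. Therefore

$$\Phi=\Phi_v+o(\Phi),\qquad|y_0|+\|\mathbf y\|=o(\sqrt\Phi). \tag{13}$$

The correlations of blocks 1 and 2 are $\lambda-\rho y_0\pm(1-\rho)(\epsilon_1-y_1)$. Those of blocks 3 and 4 have $\epsilon_2-y_2$ in place of $\epsilon_1-y_1$. The parallelogram law, (10), and (13) give

$$|g^1|^2+|g^2|^2-|g^3|^2-|g^4|^2=2(1-\rho)^2(\alpha_1^2-\alpha_2^2)+o(\Phi). \tag{14}$$

By (4), $|g^i|\le\lambda+\tau$ for $i\le4$, and $|g^i|\ge\lambda-\tau$ whenever $|u_i|>\tau$. If both $|u_3|$ and $|u_4|$ exceed $\tau$, the left side of (14) is thus at most $8\lambda\tau=o(\Phi)$.

Consequently, $\alpha_1^2-\alpha_2^2\ge\Phi/6$ forces $\min(|u_3|,|u_4|)\le\tau$. Then (13) gives $u_3,u_4=o(1)$ and $u_1,u_2=1+o(1)$. The opposite case is symmetric. So, at a regular tick,

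$$u_1=\begin{cases}1+o(1),&\text{if }\alpha_1^2-\alpha_2^2\ge\Phi/6,\\ o(1),&\text{if }\alpha_2^2-\alpha_1^2\ge\Phi/6.\end{cases} \tag{15}$$

*4) Alternation.* For $0<a\le1$, say that $(v_1,v_2)$ has *type* $(l,a)$ if, with $m$ the other index,

$$|\alpha_l|=a,\qquad|\alpha_m+\rho\alpha_l|\le a/10,\qquad\psi(v_l)\le a^2,\qquad\psi(v_m)\le a^2/4.$$

In this case $0.5a\le|\alpha_m|\le0.7a$. Initially $\alpha_1=\alpha_2=1$ and $\psi(v_1)=\psi(v_2)=0$. By (12), the first tick produces a state of type $(l,1)$ for some $l$.

Consider a regular tick at a state of type $(l,a)$. By (10) and (13),

$$\Phi\le0.8\,(1.49a^2)+1.25a^2+o(\Phi),$$

so $\Phi\le3a^2$. By (12), $d_{4+l}\ge0.58a-o(a)$, while $d_{4+m}\le0.1a+o(a)$. The tick therefore updates $v_l$, and (12) shows that the new state has type $(m,|\alpha_m|)$. Moreover, $\alpha_l^2-\alpha_m^2\ge a^2/2\ge\Phi/6$ at this tick, so (15) applies.

Let $k_0<k_1<\cdots$ be the ticks. As long as ticks $1,\dots,n$ are regular, the state following tick $n$ has a type $(l_{n+1},a_{n+1})$. Here $a_1=1$, the indices $l_n$ alternate, and $0.5a_n\le a_{n+1}\le0.7a_n$. For $n\ge1$, the monotonicity of $\Phi$, (10), and (12) give

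$$\frac{a_{n+1}^2}{C_0^2}\le\Phi\le3a_n^2,\qquad\frac{a_n}4\le D_k\le\sqrt6\,a_n,\qquad k_n<k\le k_{n+1}. \tag{16}$$

Likewise, (12) gives $D_k\ge1/2$ for $k\le k_1$. These lower bounds on $D_k$ persist until the next tick. That tick must occur, because $\ell_k\ge D_k/\kappa_k$, $\sum_k\ell_k^2<\infty$, and $\sum_k\kappa_k^{-2}=\infty$ in both parts of the theorem.

By (10), tick $n$ is regular if $\kappa_{k_n}a_n\ge C_1:=C_0\lambda^2$. If ticks $1,\dots,n+1$ are regular and $n\ge1$, then (15) shows that $u_1$ moves by at least $1/2$ between $k_n$ and $k_{n+1}$. The squared step lengths in this interval total at most $6a_n^2$. The Cauchy-Schwarz inequality gives

$$k_{n+1}-k_n\ge\frac1{24a_n^2}. \tag{17}$$

*5) Part (a).* Put $C=20C_1$ and let $\kappa\ge C$. Let $n\ge1$ be the first index with $\kappa a_{n+2}<C_1$. Ticks $1,\dots,n+1$ are regular and $a_n<4C_1/\kappa$. By (17),

$$k_{n+1}-k_n\ge\frac{\kappa^2}{384C_1^2}.$$

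By (16), $D$ varies by a factor less than $16$ in this interval, so it cannot be halved four times there. Hence $4T\ge k_{n+1}-k_n$.

For $2\le q\le n$ and $k_q<k\le k_{q+1}$, (16) and (17) give $\Phi\ge a_{q-1}^2/(16C_0^2)\ge1/(384C_0^2k)$. For $k\le k_2$ we have $\Phi\ge1/(4C_0^2)$. This proves (a).

*6) Part (b).* Ticks 1 and 2 are regular because $a_2\ge1/2$. If ticks $1,\dots,n$ are regular and $n\ge2$, then (17) gives

$$\kappa_{k_{n+1}}a_{n+1}\ge C\sqrt{k_n}\,\frac{a_{n-1}}4\ge\frac C{4\sqrt{24}}\ge C_1.$$

By induction, all ticks $n\ge1$ are regular. Then $\Phi\to0$ by (16), while $u_1$ moves by at least $1/2$ between consecutive ticks. ■

## Appendix C: Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* We use induction on $|\mathcal J|$. For one block, the update is an exact minimization.

Otherwise, let $i$ be the block whose last update comes first, and let $\mathbf Y$ be the iterate just after that update. The rest of the run updates exactly $\mathcal J'=\mathcal J\setminus\{i\}$. Obtain $\hat{\mathbf Y}$ from $\mathbf Y$ by minimizing over $\mathcal J'$. Optimality gives

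$$a:=F(\mathbf Y)-F(\hat{\mathbf Y})\ge\tfrac12\|\mathbf B(\hat{\mathbf Y}-\mathbf Y)\|^2.$$

The squared distance from $\mathbf b_i$ to the span of the columns in $\mathcal J'$ is $\sigma=\gamma_{\mathcal J}/\gamma_{\mathcal J'}$. Block $i$ is optimal at $\mathbf Y$. Hence the restriction of $F$ to $\mathcal J$ has a subgradient at $\hat{\mathbf Y}$ that vanishes on $\mathcal J'$ and equals $\boldsymbol\xi=\mathbf b_i^H\mathbf B(\hat{\mathbf Y}-\mathbf Y)$ on block $i$. It satisfies $\|\boldsymbol\xi\|^2\le2(1-\sigma)a$.

Every $\mathbf Z$ supported on $\mathcal J$ has $\|\mathbf B\mathbf Z\|^2\ge\sigma\|\mathbf z^i\|^2$, so

$$F(\hat{\mathbf Y}+\mathbf Z)\ge F(\hat{\mathbf Y})+\langle\boldsymbol\xi,\mathbf z^i\rangle+\frac\sigma2\|\mathbf z^i\|^2\ge F(\hat{\mathbf Y})-\frac{(1-\sigma)a}\sigma.$$

Thus $F(\mathbf Y)-F_{\mathcal J}\le a/\sigma$. By induction, the rest of the run lowers $F$ by at least $\gamma_{\mathcal J'}a\ge\gamma_{\mathcal J}(F(\mathbf Y)-F_{\mathcal J})$. Since $F(\mathbf Y)$ does not exceed the initial value of $F$, the lemma follows. ■

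*Proof of Lemma 3:* For $r=1$ we have $n\le1$. For the inductive step we may assume $|\mathcal J|=r$. From left to right, cut the run into $q$ shortest pieces that each update all $r$ blocks, followed by a remainder that does not.

The last piece lowers $F$ by at least $\tau^2/2$. Lemma 2 gives $1\le H^2e^{-\gamma(q-1)}$, so $q\le1+2\gamma^{-1}\ln H$.

Each piece without its final update involves at most $r-1$ blocks, and so does the remainder. These $q+1$ runs satisfy the hypotheses with the same $\tau$, $H$, and $\gamma$, since deleting a unit column cannot decrease a Gram determinant. Summing their bounds proves the lemma. ■

## Appendix D: Proof of Theorem 4

Until the last step, constants depend only on $\mathbf B$ and $R$. We take $\eta=\lambda+1/\Omega$ small. The only property of the data that we use is $\mathbf X=\mathbf B_R+O(1/\Omega)$.

*1) The weights.* Since $R<N$, ordinary and confluent Vandermonde matrices with $R+1$ columns have full rank. So neither $\mathbf a'(\omega_r)$ for $r\le R$ nor $\mathbf b_i$ for $i>R$ lies in the range of $\mathbf B_R$. A Taylor expansion gives $w_r\asymp\Omega^{R+1-r}$ for $r\le R$, and $w_i\asymp1$ for $i>R$. Hence $\kappa\asymp\Omega^R$. Moreover, whenever block $l$ is selected,

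$$d_i=O(d_l/\Omega)\qquad\text{for }i<l,\ i\le R. \tag{18}$$

*2) Partial minimizers.* For $r\le R$, obtain $\pi_r(\mathbf S)$ from $\mathbf S$ by minimizing $F$ over the first $r$ blocks. Put $\mathbf Y=\pi_r(\mathbf S)-\mathbf S$ and $m_r(\mathbf S)=\|\mathbf y^r\|$. Updates of blocks $i<r$ do not change $m_r$.

For $i\le r$, the function $\lambda\|\cdot\|$ has the subgradient $\mathbf g^i-\mathbf d^i$ at $\mathbf s^i+\mathbf d^i$, and the subgradient $\mathbf g^i-\mathbf b_i^H\mathbf B\mathbf Y$ at $\mathbf s^i+\mathbf y^i$. Monotonicity of subgradients gives

$$\|\mathbf B\mathbf Y\|^2\le\sum_{i\le r}\langle\mathbf d^i,\ \mathbf y^i+\mathbf b_i^H\mathbf B\mathbf Y\rangle.$$

Nonexpansiveness gives $d_i=O(\|\mathbf Y\|)$. As $\mathbf B_r$ has full rank, we conclude that

$$\|\mathbf Y\|\asymp\max_{i\le r}d_i. \tag{19}$$

Call $\pi_r(\mathbf S)$ *good* if its first $r$ rows have norm at least $1/4$. Any subgradient of $\|\cdot\|$ at $\mathbf p$ is within $2\|\mathbf p-\mathbf q\|/\|\mathbf q\|$ of $\mathbf q/\|\mathbf q\|$. In the good case, comparing the two subgradients above therefore yields

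$$\mathbf d^i(\mathbf S)=\mathbf b_i^H\mathbf B\mathbf Y+O(\lambda\|\mathbf Y\|),\qquad i\le r. \tag{20}$$

*3) One update.* Let $2\le r\le R$. Let $\sigma_r$ be the squared distance from $\mathbf b_r$ to the range of $\mathbf B_{r-1}$. Then $0<\sigma_r<1$ by (9), and $1/\sigma_r$ is the last diagonal entry of $(\mathbf B_r^H\mathbf B_r)^{-1}$.

Suppose that block $r$ is selected at $\mathbf S$, with step $\mathbf d$ of length $\ell$ and result $\mathbf S^+$. Suppose also that $\pi_r(\mathbf S)$, which equals $\pi_r(\mathbf S^+)$, is good. By (18)–(20), $\mathbf b_i^H\mathbf B\mathbf Y$ is $O(\eta\ell)$ for $i<r$ and is $\mathbf d+O(\eta\ell)$ for $i=r$. Thus $\mathbf y^r=\mathbf d/\sigma_r+O(\eta\ell)$, and

$$\ell\asymp\|\mathbf Y\|\asymp m_r(\mathbf S),\qquad m_r(\mathbf S^+)=\big(1-\sigma_r+O(\eta)\big)\,m_r(\mathbf S). \tag{21}$$

Applying (20) at $\mathbf S^+$ gives $\mathbf d^i(\mathbf S^+)=-\mathbf b_i^H\mathbf b_r\mathbf d+O(\eta\ell)$ for $i<r$. If $\pi_{r-1}(\mathbf S^+)$ is also good, then (19) and (20) at level $r-1$ give

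$$m_{r-1}(\mathbf S^+)=\big(|\beta_{r-1}|+O(\eta)\big)\,\ell\asymp\ell. \tag{22}$$

*4) Counting.* Let $2\le J\le R$, and suppose that some block beyond $J$ is eventually changed. We show that the phase preceding the first such change has at least a constant times $(\ln\Omega)^{J-1}$ iterations.

During this phase, $\pi_J(\mathbf S)$ equals $\mathbf S^\circ:=\pi_J(\mathbf 0)$. Its first $J$ rows form the matrix $\mathbf B_J^\dagger\mathbf B_R+O(\eta)$, so each has norm at least $1/2$. Thus $m_J\asymp1$ at the start. At the end, $m_J=O(1/\Omega)$ by (18) and (19). By (21), block $J$ is updated at least a constant times $\ln\Omega$ times.

Along these updates, (21) also shows that $\|\mathbf S-\mathbf S^\circ\|$ decays geometrically, and hence so does $F(\mathbf S)-F(\mathbf S^\circ)$. The objective is strongly convex in the first $J$ blocks, and neither an update nor a map $\pi_r$ increases it. After a bounded number of updates of block $J$, every $\pi_r(\mathbf S)$ with $r\le J$ therefore stays within $1/4$ of $\mathbf S^\circ$ and is good. We consider only this later part of the phase.

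An *$r$-cycle* starts with an update of block $r$, ends just before the next one, and contains no update of a block beyond $r$. Take an $r$-cycle with $3\le r\le J$ whose first step has length $\ell$. After that step, $m_{r-1}\asymp\ell$ by (22). The next update of block $r$ has length $O(\ell)$ by (21). So at the end of the cycle, $m_{r-1}=O(\ell/\Omega)$ by (18) and (19).

In between, $m_{r-1}$ changes only when block $r-1$ is updated, each time by a factor bounded away from zero. Hence the $r$-cycle contains at least a constant times $\ln\Omega$ disjoint $(r-1)$-cycles. Every $2$-cycle contains an iteration. Multiplying these counts proves the claim.

*5) The phase is far from optimal.* Take $J=R$. Let $\mathbf U=\mathbf I_R+O(\eta)$ consist of the first $R$ rows of $\mathbf S^\circ$, normalized. The optimality condition $\mathbf B_R^H(\mathbf X-\mathbf B\mathbf S^\circ)=\lambda\mathbf U$ gives

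$$\mathbf g^{R+1}(\mathbf S^\circ)=\lambda(\mathbf B_R^\dagger\mathbf b_{R+1})^H\mathbf U+O(1/\Omega).$$

Fix $\lambda$ small and then let $\Omega$ be large. By (9), $d_{R+1}(\mathbf S^\circ)\ge\lambda(|\beta_R|-1)/2$. Every iterate supported on the first $R$ blocks therefore satisfies

$$F-F_*\ge F(\mathbf S^\circ)-F_*\ge\lambda^2(|\beta_R|-1)^2/8.$$

All iterates and minimizers have $\sum_i\|\mathbf s^i\|\le R/(2\lambda)$. By (5), the iterates supported on the first $R$ blocks have $D>\delta\|\mathbf X\|$ for some $\delta\in(0,1)$ independent of $\Omega$.

By Theorem 1, a block beyond $R$ is eventually changed. Step 4 with $J=R$ now bounds $K(\delta)$ from below, and (3) bounds $T$. For $R\ge3$, Step 4 with $J=R-1$ bounds $K_R$. For $R=2$, the bound on $K_R$ is trivial. ■
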